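# Convergence in Norm of EM and Block Alternating MM Algorithms for Gaussian Mixtures When the Likelihood Stays Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expectation-Maximization (EM) algorithm for a finite mixture is the most familiar Majorize-Minimize (MM) algorithm. Its stationary points are not isolated, and its majorants lose both their upper and lower curvature bounds when a mixing weight tends to zero. The Shepp–Vardi algorithm, which fits the weights alone, nevertheless converges in norm. Jacobson and Fessler asked how far this behavior extends.

We give three results. Firstly, we consider EM for a Gaussian mixture with unknown weights, means and covariances. For any data not contained in a hyperplane, and any start with positive weights and nonsingular covariances, either the likelihood tends to infinity or the iterates converge in norm to a stationary point. This includes the means and covariances of components whose weights vanish. Secondly, we prove the general theorem behind this result. It covers iteration-dependent, block alternating MM for analytic mixture kernels with a log-concave, semialgebraic structure. It assumes regular updating, shape parameters that stay in compact sets, and curvature bounds on the normalized majorants. Thirdly, we show that convergence is not a property of EM in general. In an explicit two-parameter Gaussian latent variable model, exact EM has unique updates and bounded likelihood, yet its limit points fill a circle.

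## 1 Introduction

We study MM algorithms for problems of the form

$$\min_{\theta\in\Theta}\ \Phi(\theta)=\sum_{m=1}^M\alpha_m-\sum_{j=1}^n y_j\log\sum_{m=1}^M\alpha_m a_{jm}(\xi_m,\zeta).\tag{1.1}$$

Component $m$ has an *amplitude* $\alpha_m\ge0$ and a *shape* $\xi_m$, and the parameter $\zeta$ is shared. When the kernels $a_{jm}$ are known constants, (1.1) is the emission tomography problem of Shepp and Vardi [19]. When they are Gaussian densities evaluated at data points, it is maximum likelihood estimation for a Gaussian mixture [13, 18].

Whether EM iterates converge has been in question since Wu [23] and Boyles [8] showed that the argument in [13] was flawed. The classical replacements assume isolated stationary points [20, 23], as does the analysis of iteration-dependent MM by Jacobson and Fessler [16]. The Shepp–Vardi algorithm converges without that assumption [12, 21], by proofs that use convexity. The paper [16] closes by asking whether this holds more widely.

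Most later progress uses the Łojasiewicz inequality. It has been applied to general descent and MM methods [2, 6], to Bregman methods [1, 10], to EM viewed as alternating projection [17], and to mean shift [24]. These arguments control each step by the decrease of the cost.

Mixtures obstruct both approaches. Stationary points form continua, because a component can be split into two copies and a component of zero amplitude can have any shape. Moreover, when $\alpha_m\to0$, the shape $\xi_m$ can still take steps of order one while its effect on $\Phi$ is of order $\alpha_m$. To our knowledge, convergence for Gaussian mixtures has not been proved without assuming that such degeneration is absent.

Our first contribution removes that assumption (Theorem 5.4). If the data are not contained in a hyperplane and the likelihood stays bounded along the iterates, then EM for a Gaussian mixture converges in norm. The same holds when the components are updated in any order that visits each one regularly, as in component-wise EM [9].

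Our second contribution is the general result behind this (Theorem 5.3), whose hypotheses are listed in Section 3.2. The proof has two levels. In the variables $\sqrt{\alpha_m}\,(1,\xi_m)$, a Łojasiewicz argument shows that the fitted mixture converges. Each vanishing component then performs an asymptotic ascent on a fixed auxiliary function. A transcendence theorem of Ax [3] shows that this function has finitely many stationary points, for every data set.

Our third contribution is an exact EM algorithm that does not converge (Theorem 6.1). Its model is Gaussian with polynomial means and covariances, and one latent variance tends to zero. The example of [8] is a generalized EM algorithm, and those of [7] use specially constructed smooth functions.

Several ingredients are borrowed. The square-root variables are those of conic particle methods [11]. The summation in Theorem 4.1 is standard [2]. Rapid collapse of a nearly singular component was studied in [4, 15]. We also recall a recent preprint, whose details we have not been able to verify, that uses Ax's theorem to show that an isotropic Gaussian mixture density has finitely many critical points. Theorem 5.1 extends that argument, and we claim neither that special case nor the idea of applying Ax's theorem to it.

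Section 2 describes the algorithms, and Section 3 collects background, assumptions and lemmas. Section 4 treats the surviving components and proves asymptotic stationarity. Section 5 proves convergence in norm, and Section 6 gives the counterexample. Section 7 is a summary.

## 2 Mathematical Description of the Algorithms

The counts $y_j$ are positive, and $Y=\sum_jy_j$. The feasible set is

$$\Theta=[0,\infty)^M\times\Xi_1\times\dots\times\Xi_M\times Z,$$

where $\Xi_m$ and $Z$ are convex sets, any of which may be absent. Nonempty sets $B_1,\dots,B_M$ cover $\{1,\dots,n\}$. The kernels are $a_{jm}=\exp(-\ell_{jm}(\xi_m,\zeta))$ for $j\in B_m$, and $a_{jm}=0$ otherwise. For positive $w\in\mathbb R^n$, put

$$\lambda_j(\theta)=\sum_m\alpha_ma_{jm}(\xi_m,\zeta),\qquad D_m(w,\xi,\zeta)=\sum_jw_ja_{jm}(\xi,\zeta).$$

At an iterate $\theta^i$ with positive amplitudes, define

$$w_j^i=\frac{y_j}{\lambda_j(\theta^i)},\qquad r_m^i=D_m(w^i,\xi_m^i,\zeta^i),\qquad q_{jm}^i=\frac{w_j^ia_{jm}(\xi^i_m,\zeta^i)}{r_m^i},\qquad N_m^i=\alpha_m^ir_m^i .$$

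These satisfy

$$\sum_jq^i_{jm}=1,\qquad \sum_mN_m^iq_{jm}^i=y_j,\qquad\sum_mN^i_m=Y.\tag{2.1}$$

Let $Q_m^i=\sum_{j\in B_m}q^i_{jm}\ell_{jm}$. A *shape majorant* is a differentiable function $\psi_m^i$ such that $\psi^i_m-Q^i_m$ attains its minimum over $\Xi_m\times Z$ at $(\xi_m^i,\zeta^i)$ and has zero gradient there. It may depend on $i$ in any way. EM uses $\psi_m^i=Q_m^i$. Set

$$\phi^i(\theta)=\sum_m\big[\alpha_m-N_m^i\log\alpha_m+N_m^i\,\psi_m^i(\xi_m,\zeta)\big].$$

Jensen's inequality, applied for each $j$ with the weights $N^i_mq^i_{jm}/y_j$, gives

$$\Phi(\theta)-\Phi(\theta^i)\le\phi^i(\theta)-\phi^i(\theta^i).\tag{2.2}$$

Thus $\phi^i$ is a tangent majorant in the sense of [16].

The *blocks* are the individual $\alpha_m$, the individual $\xi_m$, and $\zeta$. An *MM sequence* starts with positive amplitudes. At iteration $i$, a set of blocks is chosen, and $\theta^{i+1}$ minimizes $\phi^i$ over those blocks with the others fixed. We assume that the minimizer exists. An updated amplitude is

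$$\alpha_m^{i+1}=N_m^i=\alpha_m^ir_m^i,\tag{2.3}$$

so $0<\alpha_m^i\le\max(\alpha_m^0,Y)$ for all $i$.

If $\psi^i_m=Q^i_m$ and all blocks are updated at every iteration, this is ordinary EM. For $i\ge1$ the mixing weights are then $\alpha^i_m/Y$, and the log-likelihood is $-\Phi$ plus a constant.

Finally, let $G_m=(g_m,h_m)$ be the gradient of $-\log D_m$ with respect to $(\xi,\zeta)$. Its value at the $i$-th iterate is $G_m^i=\nabla\psi_m^i(\xi_m^i,\zeta^i)$, and

$$\partial_{\alpha_m}\Phi=1-r_m,\qquad\nabla_{\xi_m}\Phi=N_mg_m,\qquad\nabla_\zeta\Phi=\sum_mN_mh_m.\tag{2.4}$$

## 3 Mathematical Preliminaries and Assumptions

### 3.1 General Mathematical Background

A point $\bar x$ of a convex set $X$ is *stationary* for $f$ if $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for all $x\in X$. A vector $e$ is a *feasible direction* at $\bar x$ if $\bar x+te\in X$ for small $t>0$. We write $\Delta x^i=x^{i+1}-x^i$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration.

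A set is *semialgebraic* if it is a finite union of sets defined by finitely many real polynomial equations and inequalities. A map is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, this class is closed under quantification over real variables. For $u\in\mathbb R^k$, we take $e^u$ componentwise.

We use three published results.

**(F1) Łojasiewicz inequality** [5, Theorem 3.1]. Let $F$ be continuous on a compact set $\Omega$, have a subanalytic graph, and equal $+\infty$ off $\Omega$. For each $\bar z\in\Omega$ there are $\nu\in(0,1)$ and $C$ such that

$$|F(z)-F(\bar z)|^\nu\le C\operatorname{dist}(0,\partial F(z))$$

for $z\in\Omega$ near $\bar z$, where $\partial F$ is the limiting subdifferential. (The reference treats critical $\bar z$. Near other points, the distance is bounded away from zero.)

Polynomial images of compact semianalytic sets are subanalytic. If, near $z$, the set $\Omega$ is convex and $F$ is the restriction of a smooth function, then $\operatorname{dist}(0,\partial F(z))$ is the supremum of $-\langle\nabla F(z),e\rangle$ over feasible directions with $\|e\|\le1$.

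**(F2) Analytic cell decomposition** [14, 22]. If $A\subset\mathbb R^{2k}$ is semialgebraic, then $\{u:(u,e^u)\in A\}$ is a finite union of connected real analytic submanifolds.

**(F3) Ax's theorem** [3, Theorem 3]. Let $u_1,\dots,u_p$, with $p\ge1$, be real analytic on an open interval. Suppose that no nontrivial rational linear combination of them is constant. Then the field $\mathbb R(u_1,\dots,u_p,e^{u_1},\dots,e^{u_p})$ has transcendence degree at least $p+1$ over $\mathbb R$.

### 3.2 Assumptions on the Algorithms

There are two regularity conditions.

**(R1)** *Analytic kernels.* Each $\ell_{jm}$ is real analytic on an open set containing $\Xi_m\times Z$.

**(R2)** *Bounded shapes.* There are compact convex semialgebraic sets $K_m\subset\Xi_m$ and $K_0\subset Z$ that contain all $\xi_m^i$ and all $\zeta^i$, respectively.

We also use three technical conditions.

**(C1)** *Regular updating.* For some $J$, every block is updated at least once in any $J$ consecutive iterations.

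**(C2)** *Curvature of the shape majorants.* There are $\gamma,\Gamma>0$ such that, on $K_m\times K_0$, every $\psi_m^i$ is $\gamma$-strongly convex and has a $\Gamma$-Lipschitz gradient.

**(C3)** *Algebraic structure.* For each $m$ and each fixed $\zeta$:

- the functions $\ell_{jm}(\cdot,\zeta)$, $j\in B_m$, are convex on $\Xi_m$, and their sum is strictly convex;
- the set $\Xi_m$ is semialgebraic, and so are the gradients $\nabla_\xi\ell_{jm}(\cdot,\zeta)$ and the differences $\ell_{jm}(\cdot,\zeta)-\ell_{km}(\cdot,\zeta)$ on it.

No condition keeps the amplitudes away from zero. The curvature of $\phi^i$ at $\theta^i$ is of order $1/\alpha^i_m$ in $\alpha_m$ and of order $\alpha^i_m$ in $\xi_m$. Hence both curvature conditions of [16], numbered (C5.1) and (C6) there, can fail.

Condition (C3) permits a normalizing term, such as a log-determinant, that is not itself semialgebraic.

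### 3.3 Lemmas

Put $s_m=\sqrt{\alpha_m}$, and measure the $i$-th step by

$$\delta_i=\|\Delta\zeta^i\|+\sum_m\big(|\Delta s_m^i|+s_m^i\|\Delta\xi_m^i\|\big).$$

**Lemma 3.1 (Step estimates)** *Suppose that (R1), (R2), (C1) and (C2) hold. Then:*

*(a) The numbers $\lambda_j(\theta^i)$, $w_j^i$ and $r_m^i$ lie in a compact subinterval of $(0,\infty)$.*

*(b) $\Phi(\theta^i)-\Phi(\theta^{i+1})\ge c\,\delta_i^2$.*

*(c) $\|\Delta w^i\|\le C\delta_i$.*

*(d) If $l\le i\le l+J$, then $s_m^i\le Cs_m^l$ and*

$$s_m^i\big(|r_m^i-r_m^l|+\|G_m^i-G_m^l\|\big)\le C(\delta_l+\dots+\delta_{i-1}).$$

*Proof.* (a) The nonzero kernels are bounded above and away from zero on $K_m\times K_0$, and the amplitudes are bounded. So each $\lambda_j(\theta^i)$ is bounded above. Since $\Phi(\theta^i)\le\Phi(\theta^0)$, each is also bounded away from zero. The bounds on $w^i$ and $r^i$ follow.

(b) An amplitude update lowers $\phi^i$ by

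$$\alpha_m^i(1-r_m^i+r_m^i\log r_m^i)\ge\alpha_m^i\big(\sqrt{r_m^i}-1\big)^2=|\Delta s_m^i|^2,$$

where we used $\log t\ge1-1/t$ with $t=\sqrt{r^i_m}$. By first order optimality and (C2), the remaining part of $\phi^i$ falls by at least

$$\frac\gamma2\sum_mN_m^i\big(\|\Delta\xi_m^i\|^2+\|\Delta\zeta^i\|^2\big).$$

Now use $N_m^i\ge c\,\alpha_m^i$, the identity $\sum_mN_m^i=Y$, and (2.2).

(c) The kernels are Lipschitz on $K_m\times K_0$. Therefore $\lambda_j$ changes in one step by at most

$$C\sum_m\big(|\Delta\alpha_m^i|+\alpha_m^i\|\Delta\xi_m^i\|+\|\Delta\zeta^i\|\big)\le C\delta_i.$$

Part (a) transfers this bound to $w$.

(d) The first claim follows from (2.3) and (a). Both $r_m$ and $G_m$ are Lipschitz functions of $(w,\xi_m,\zeta)$ on the relevant compact set. At step $k$ they therefore change by at most $C(\delta_k+\|\Delta\xi_m^k\|)$. Multiply by $s_m^i\le Cs_m^k$ and sum over $l\le k<i$. □

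**Lemma 3.2 (Exponential fixed point equations)** *Let $\Psi$ be a semialgebraic map from a subset of $\mathbb R^k$ to $\mathbb R^k$. Then the equation $u=\Psi(e^u)$ has finitely many solutions.*

*Proof.* Suppose not. By (F2), the solution set contains a nonconstant analytic arc $u(t)$.

We first show that each $u_j$ is algebraic over $\mathbb R(e^{u_1},\dots,e^{u_k})$. The graph of $\Psi_j$ is described by sign conditions on finitely many polynomials $P(v,\tau)$. For each $v$ in the domain, one of the polynomials $P(v,\cdot)$ is not identically zero and vanishes at $\Psi_j(v)$. Otherwise, all the signs would be constant near $\Psi_j(v)$, and the graph would contain a vertical interval.

A single $P$ serves at $v=e^{u(t)}$ for uncountably many $t$. By analyticity, $P(e^{u(t)},u_j(t))\equiv0$. The coefficients of $P(e^{u(t)},\cdot)$ are not all identically zero, so this is the required algebraic relation.

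Now renumber so that $u_1,\dots,u_p$ form a basis of the rational span of the $u_j$ modulo constants. Since the arc is nonconstant, $p\ge1$. Some positive integer power of each $e^{u_j}$ is a constant times a product of integer powers of $e^{u_1},\dots,e^{u_p}$. Hence every $e^{u_j}$, and so every $u_j$, is algebraic over $\mathbb R(e^{u_1},\dots,e^{u_p})$. The field in (F3) then has transcendence degree at most $p$, a contradiction. □

## 4 Asymptotic Stationarity and Convergence of the Surviving Components

We begin with the quantities that the cost function controls. Condition (C3) is not needed in this section.

**Theorem 4.1 (Finite weighted length)** *Suppose that an MM sequence satisfies (R1), (R2), (C1) and (C2). Then $\sum_i\delta_i<\infty$. Consequently $\alpha^i$, $\zeta^i$ and $w^i$ have limits $\alpha^*$, $\zeta^*$ and $w^*$, and $\xi_m^i$ converges whenever $\alpha^*_m>0$.*

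*Proof.* We change variables, bound the slope of the cost in the new variables, and apply (F1).

*Change of variables.* Consider the compact semianalytic set of points $(s,\xi,\zeta)$ with

$$0\le s_m\le\bar s,\qquad\xi_m\in K_m,\qquad\zeta\in K_0,\qquad\lambda_j\ge\underline\lambda.$$

Here $\bar s$ and $\underline\lambda>0$ are chosen so that $s_m^i<\bar s$ and $\lambda_j(\theta^i)>\underline\lambda$ for all $i$. Let $\Omega$ be its image under the polynomial map to $z=(s,v,\zeta)$, where $v_m=s_m\xi_m$.

Since $\Phi$ does not depend on $\xi_m$ when $s_m=0$, it defines a function $F$ on $\Omega$. The graph of $F$ is compact and subanalytic, so $F$ is continuous and (F1) applies. Near each iterate $z^i$, the function $F$ is smooth and $\Omega$ coincides with the closed convex set

$$\{s_m\ge0,\ v_m\in s_mK_m\text{ for all }m,\ \zeta\in K_0\}.$$

*The slope.* Fix $i\ge J$ and put $\Lambda=\delta_{i-J}+\dots+\delta_{i-1}$. For a given block, let $l\in[i-J,i-1]$ be the last iteration before $i$ that updates it. The block has the same value in $\theta^{l+1}$ and $\theta^i$.

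For the block $\alpha_m$, equation (2.3) gives $s_m^l|r_m^l-1|\le C\delta_l$. By Lemma 3.1(d),

$$s_m^i|r_m^i-1|\le C\Lambda.\tag{4.1}$$

For the block $\xi_m$, let $e$ be a feasible direction of $K_m$ at $\xi_m^i$. Since $N_m^l>0$, optimality gives $\langle\nabla_\xi\psi_m^l(\xi_m^{l+1},\zeta^{l+1}),e\rangle\ge0$. By (C2), this gradient differs from $g_m^l$ by at most $\Gamma(\|\Delta\xi_m^l\|+\|\Delta\zeta^l\|)$. Lemma 3.1(d) yields

$$-s_m^i\langle g_m^i,e\rangle\le C\Lambda\|e\|.\tag{4.2}$$

For the block $\zeta$, the optimality condition involves the vector $\sum_mN_m^l\nabla_\zeta\psi_m^l(\xi_m^{l+1},\zeta^{l+1})$. This differs from $\sum_mN_m^lh_m^l$ by at most $C\delta_l$. By Lemma 3.1(d), each $N_mh_m=s_m^2r_mh_m$ changes by at most $C\Lambda$ between iterations $l$ and $i$. Thus, for feasible directions $e$ of $K_0$ at $\zeta^i$,

$$-\Big\langle\sum_mN_m^ih_m^i,e\Big\rangle\le C\Lambda\|e\|.\tag{4.3}$$

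Now let $(\dot s,\dot v,\dot\zeta)$ be a feasible direction of $\Omega$ at $z^i$ with norm at most one. The vectors $e_m=\dot v_m-\dot s_m\xi_m^i$ are bounded. They are feasible directions of $K_m$, because

$$\frac{v_m^i+t\dot v_m}{s_m^i+t\dot s_m}=\xi_m^i+\frac{t\,e_m}{s_m^i+t\dot s_m}.$$

By (2.4), the derivative of $F$ in the chosen direction is

$$\sum_m\Big[2s_m^i\dot s_m(1-r_m^i)+s_m^ir_m^i\langle g_m^i,e_m\rangle\Big]+\Big\langle\sum_mN_m^ih_m^i,\dot\zeta\Big\rangle.$$

Inequalities (4.1)–(4.3) bound this below by $-C\Lambda$. Hence

$$\operatorname{dist}(0,\partial F(z^i))\le C(\delta_{i-J}+\dots+\delta_{i-1}).\tag{4.4}$$

*Summation.* Let $\Phi^*=\lim\Phi(\theta^i)$, and define

$$E_k=\Phi(\theta^{kJ})-\Phi^*,\qquad\Lambda_k=\delta_{kJ}+\dots+\delta_{kJ+J-1}.$$

The limit points of $\{z^i\}$ form a compact set on which $F=\Phi^*$. Cover it by finitely many neighborhoods from (F1), and let $\nu$ be the largest of their exponents. For large $k$, (4.4) and Lemma 3.1(b) give

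$$E_k^\nu\le C\Lambda_{k-1},\qquad c\Lambda_k^2\le E_k-E_{k+1}.$$

Concavity of $t^{1-\nu}$ gives $(1-\nu)(E_k-E_{k+1})\le E_k^\nu(E_k^{1-\nu}-E_{k+1}^{1-\nu})$. Therefore $\Lambda_k^2\le C\Lambda_{k-1}(E_k^{1-\nu}-E_{k+1}^{1-\nu})$, and so

$$2\Lambda_k\le\Lambda_{k-1}+C\big(E_k^{1-\nu}-E_{k+1}^{1-\nu}\big).$$

Summing shows that $\sum_k\Lambda_k<\infty$. The other claims follow from the definition of $\delta_i$ and Lemma 3.1(c). □

Theorem 4.1 gives no useful bound on the shape of a vanishing component. For that, we use the growth factor $r_m$ as a second merit function.

**Theorem 4.2 (Stationarity)** *Under the assumptions of Theorem 4.1, the following hold for every $m$, whether or not $\alpha_m^*=0$.*

*(a) $\sum_i\|\Delta\xi_m^i\|^2<\infty$, and $r_m^i$ converges.*

*(b) Every limit point of $\{\xi_m^i\}$ is stationary on $\Xi_m$ for*

$$f_m(\xi)=-\log\sum_{j\in B_m}w_j^*\exp(-\ell_{jm}(\xi,\zeta^*)).\tag{4.5}$$

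*Moreover, every limit point of $\{\theta^i\}$ is stationary for (1.1).*

*Proof.* If $\xi_m$ is updated at iteration $i$, then $\xi_m^{i+1}$ minimizes $\psi_m^i(\cdot,\zeta^{i+1})$, however small $N_m^i>0$ is. The gradients of the $\psi_m^i$ are uniformly bounded on $K_m\times K_0$, by (C2) and the boundedness of $G_m^i$. Thus

$$\psi_m^i(\xi_m^{i+1},\zeta^{i+1})-\psi_m^i(\xi_m^i,\zeta^i)\le-\frac\gamma2\|\Delta\xi_m^i\|^2+C\|\Delta\zeta^i\|.$$

This also holds when $\xi_m$ is not updated. By majorization, it holds with $Q_m^i$ in place of $\psi_m^i$. Jensen's inequality with the weights $q^i_{jm}$ gives

$$\log D_m(w^i,\xi_m^{i+1},\zeta^{i+1})-\log r_m^i\ge Q_m^i(\xi_m^i,\zeta^i)-Q_m^i(\xi_m^{i+1},\zeta^{i+1}).$$

By Lemma 3.1(a) and (c), replacing $w^i$ by $w^{i+1}$ changes the first term by at most $C\delta_i$. We obtain

$$\log r_m^{i+1}-\log r_m^i\ge\frac\gamma2\|\Delta\xi_m^i\|^2-C\delta_i.$$

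The sequence $\log r_m^i+C\sum_{l<i}\delta_l$ is therefore nondecreasing. It is bounded by Lemma 3.1(a) and Theorem 4.1. This proves (a), and in particular $\Delta\theta^i\to0$.

Let $\bar\theta$ be a limit point. Since $\Delta\theta^i\to0$ and (C1) holds, there is a subsequence $\theta^l\to\bar\theta$ along which $\xi_m$ is updated. Along it,

$$\langle\nabla_\xi\psi_m^l(\xi_m^{l+1},\zeta^{l+1}),\,\xi-\xi_m^{l+1}\rangle\ge0\qquad\text{for all }\xi\in\Xi_m.$$

By (C2), the gradient tends to $g_m(w^*,\bar\xi_m,\zeta^*)=\nabla f_m(\bar\xi_m)$. Since $\{\theta^i\}$ is bounded, this proves (b). By (2.4), it also proves stationarity of $\Phi$ at $\bar\theta$ in the block $\xi_m$. The same passage to the limit, along updates of $\zeta$, proves stationarity in $\zeta$.

Finally, let $r_m^*=\lim r_m^i$. If $r_m^*>1$, then (2.3) would make $\alpha_m^i$ unbounded. So $r_m^*\le1$. If $\alpha_m^*>0$, then (2.3) forces $r_m^*=1$. By (2.4), these are the stationarity conditions in $\alpha_m$. □

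## 5 Convergence to Non-Isolated Stationary Points

It remains to exclude that a vanishing component drifts forever along a continuum of stationary points of (4.5). The weights $w^*$ are produced by the algorithm, so we cannot assume that they are generic. The next result applies to all weights.

**Theorem 5.1 (Automatic discreteness)** *Let $X$ be convex and semialgebraic. Let $I_1,\dots,I_L$ partition $\{1,\dots,k\}$ into nonempty groups, let $c_1,\dots,c_L>0$, and put*

$$f(x)=-\sum_{b=1}^Lc_b\log\sum_{j\in I_b}\exp(-\ell_j(x)).$$

*Suppose that the $\ell_j$ are differentiable near $X$ and convex on $X$, and that their sum is strictly convex on $X$. Suppose also that their gradients, and their differences within each group, are semialgebraic on $X$. Then $f$ has finitely many stationary points in $X$.*

*Proof.* For $v\in(0,\infty)^k$, define

$$H_v(x)=\sum_bc_b\,\frac{\sum_{j\in I_b}v_j\ell_j(x)}{\sum_{j\in I_b}v_j}.$$

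This is a positive combination of all the $\ell_j$. It is therefore strictly convex and has at most one stationary point in $X$. Call that point $T(v)$ when it exists.

The graph of $T$ is defined by the conditions $x\in X$ and $\langle\nabla H_v(x),x'-x\rangle\ge0$ for all $x'\in X$. Hence $T$ is semialgebraic.

Choose an index $j_b$ in each group, and put $U_j(x)=\ell_{j_b}(x)-\ell_j(x)$ for $j\in I_b$. The map $U$ is semialgebraic, and $\nabla f(x)=\nabla H_v(x)$ when $v=e^{U(x)}$.

If $x$ is stationary for $f$ and $u=U(x)$, it follows that $x=T(e^u)$ and $u=(U\circ T)(e^u)$. Lemma 3.2 leaves finitely many values of $u$, and each determines $x$. □

**Remark 5.2** For the costs in Theorem 5.1, the discreteness hypothesis of [16, Theorem 4.4(b)] always holds. An example is the soft $k$-means cost $-\sum_j\log\sum_m\exp(-\beta\|x_j-\mu_m\|^2)$, for any data and any $\beta>0$. The theorem does not apply to (1.1) itself, because $\log\alpha_m$ is not semialgebraic. This is why Theorem 4.1 is also needed.

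**Theorem 5.3 (Convergence in norm)** *Suppose that an MM sequence satisfies (R1), (R2) and (C1)–(C3). Then $\{\theta^i\}$ converges to a stationary point of (1.1).*

*Proof.* The amplitudes and $\zeta^i$ converge by Theorem 4.1. Apply Theorem 5.1 with one group and the functions $\ell_{jm}(\cdot,\zeta^*)-\log w_j^*$. It shows that $f_m$ has finitely many stationary points.

By Theorem 4.2, the bounded sequence $\{\xi_m^i\}$ has finitely many limit points, and its successive differences tend to zero. Hence it converges. The limit of $\{\theta^i\}$ is stationary by Theorem 4.2. □

With no shapes and no shared parameter, Theorem 5.3 gives the convergence of the Shepp–Vardi algorithm.

We now turn to Gaussian mixtures. Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct points with multiplicities $y_j$. Let $a_{jm}$ be the Gaussian density with mean $\mu_m$ and covariance $\Sigma_m$, evaluated at $x_j$. In this setting (R2) can be proved rather than assumed.

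**Theorem 5.4 (Gaussian mixtures)** *Suppose that the data do not lie in a hyperplane. Take any $M$ and any starting point with positive amplitudes and positive definite covariances. Use the EM majorants $\psi_m^i=Q_m^i$ with a schedule satisfying (C1).*

*(a) Let each component have its own unknown covariance, which may be unrestricted, diagonal, or a multiple of the identity. Suppose that the amplitude and shape of a component are always updated together. Then either $\Phi(\theta^i)\to-\infty$, or all amplitudes, means and covariances converge.*

*(b) Let the components share one unrestricted unknown covariance, and let all blocks be updated simultaneously. Then the same alternative holds. If the data do not lie in $M$ parallel hyperplanes, the sequence converges.*

*(c) Let each component's covariance be known, or be unknown subject only to $\Sigma_m\succeq\varepsilon I$ for some $\varepsilon>0$. Then the sequence converges.*

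*In all these cases, if $\Phi(\theta^i)$ is bounded below, the limit is a stationary point with positive definite covariances.*

*Proof.* We use the natural parameters $P=\Sigma^{-1}$ and $\eta=P\mu$. Up to a constant,

$$\ell_j(\eta,P)=\tfrac12x_j^TPx_j-\eta^Tx_j+A(\eta,P),\qquad A=\tfrac12\eta^TP^{-1}\eta-\tfrac12\log\det P.$$

The function $A$ is analytic, and its gradient is rational. It is the log-partition function of a minimal exponential family, so its Hessian is positive definite. Each $Q_m^i$ is $A$ plus an affine function.

In (b), take $\xi_m=\eta_m$ and $\zeta=P$. Otherwise take $\xi_m=(\eta_m,P_m)$. All the stated restrictions on $P$ are convex and semialgebraic. Thus (R1) and (C3) hold, and (R2) implies (C2). By Theorem 5.3, it suffices to prove (R2).

Let $R$ be the diameter of the data. An updated mean is $\sum_jq_{jm}x_j$, which lies in the convex hull of the data. An updated covariance is obtained from the weighted covariance

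$$S_m=\sum_jq_{jm}(x_j-\mu_m)(x_j-\mu_m)^T,\qquad 0\prec S_m\preceq R^2I,$$

as described below, and is bounded above in every case. We therefore need only bound the covariances away from singularity. The natural parameters then lie in a set $\{\|\eta\|\le C,\ cI\preceq P\preceq CI\}$, and intersecting this with the constraints gives (R2).

*Case (c).* A constrained update replaces the eigenvalues of $S_m$ below $\varepsilon$ by $\varepsilon$. The bound is immediate.

*Case (b).* The update is $\Sigma=Y^{-1}\sum_mN_mS_m$. Hence

$$\sum_{j,m}N_mq_{jm}(x_j-\mu_m)^T\Sigma^{-1}(x_j-\mu_m)=dY.$$

By (2.1), for each $j$ some $m$ has $N_mq_{jm}\ge y_j/M$. Its new amplitude is at least $y_j/M$, and its quadratic form at $x_j$ is at most $dMY/y_j$. So $\lambda_j\ge c(\det\Sigma)^{-1/2}$ for all $j$. A lower bound on $\Phi(\theta^i)$ therefore bounds $\det\Sigma$ below. Since $\Sigma\preceq R^2I$, it bounds the eigenvalues below as well.

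For a unit vector $e$, we also have

$$e^T\Sigma e\ge Y^{-1}\sum_jy_j\min_m\langle e,x_j-\mu_m\rangle^2.$$

If the data do not lie in $M$ parallel hyperplanes, compactness bounds the right side away from zero.

*Case (a).* Assume that $\Phi(\theta^i)$ is bounded below. The updated covariance $\Sigma$ is $S_m$, its diagonal part, or $(\operatorname{tr}S_m/d)I$. Write $t_j=(x_j-\mu)^T\Sigma^{-1}(x_j-\mu)$. In all three cases, the weights used in the update satisfy

$$\sum_jq_{jm}t_j=d.\tag{5.1}$$

We first bound the $\lambda_j$. Let $b_j^i$ be the largest of the $M$ terms of $\lambda_j(\theta^i)$, and let component $m$ attain it. If that component is not updated, then $b_j^{i+1}\ge b_j^i$. If it is updated, then $N_m^iq_{jm}^i\ge y_j/M$. Its new amplitude is then at least $y_j/M$, and (5.1) gives $t_j\le dMY/y_j$. Since $\Sigma\preceq R^2I$, its new term is at least a constant $c$.

In both situations $b_j^{i+1}\ge\min(b_j^i,c)$. So each $\lambda_j(\theta^i)$ is bounded away from zero. Also $\sum_jy_j\log\lambda_j=\sum_m\alpha_m-\Phi$ is bounded above. Hence each $\lambda_j(\theta^i)$ is bounded above, and $c\le w_j^i\le C$.

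Now consider a component that has been updated at least once, and let $\sigma$ be the least eigenvalue of its current covariance. By (5.1), some $t_j$ is at most $d$. At its next update, therefore,

$$r_m\ge c(\det\Sigma)^{-1/2}\ge c\,\sigma^{-1/2},\qquad q_{jm}\le Ce^{-t_j/2}.\tag{5.2}$$

Call $x_j$ *near* if $t_j\le\rho^2/\sigma$. We choose $\rho>0$, depending only on the data, so that the following hold.

- In the unrestricted case, the near points lie in a hyperplane. This can be arranged because they lie in a slab of width $2\rho$, and each of the finitely many affinely spanning subsets of the data has positive width.
- In the diagonal case, the near points agree in a coordinate whose variance is $\sigma$. Their values in that coordinate differ by at most $2\rho$, so a small $\rho$ suffices.
- In the spherical case, there is at most one near point, since all near points lie within distance $\rho$ of the mean.

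For small $\sigma$, a near point exists. A variance is at most the mean squared deviation from any fixed value. In each case, the new least eigenvalue $\sigma^+$ is thus at most $R^2$ times the total weight of the points that are not near. By (5.2),

$$\sigma^+\le Ce^{-\rho^2/(2\sigma)}.$$

Consequently there is $\sigma_0>0$ such that $\sigma\le\sigma_0$ implies both $\sigma^+\le\sigma_0$ and $r_m\ge2$. If this ever occurred, every later update would at least double $\alpha_m$. That contradicts the boundedness of the amplitudes. Hence $\sigma>\sigma_0$ after the first update, which proves (R2). □

## 6 An EM Algorithm That Does Not Converge

One might hope that an algebraic model, unique updates and a bounded likelihood would make any EM algorithm converge. They do not.

Write $\iota=\sqrt{-1}$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent complex Gaussian variables with density $\pi^{-1}e^{-|z|^2}$. The parameters are a complex number $u$ with $|u|=1$ and a scale $s\ge0$. The model is

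$$Z_1=u+\epsilon_1,\qquad Z_2=s\,(Z_1+\iota u+\epsilon_2),\qquad X=Z_2+\epsilon_3.\tag{6.1}$$

The variables $Z_1,Z_2$ are hidden, and we observe $X=0$. Up to a constant, the negative log-likelihood is

$$\Phi(u,s)=\log(1+2s^2)+\frac{2s^2}{1+2s^2}.$$

Its minimizers form the circle $s=0$.

**Theorem 6.1 (Non-convergence of exact EM)** *Start EM for (6.1) at any point with $s>0$. Then every M-step has a unique solution, and $s^i$ decreases to zero. Every point of the circle $s=0$ is a limit point of the iterates.*

*Proof.* Multiplying $u$ and all the random variables by a unit complex number preserves the model and the observation. So it suffices to compute one step from $(1,s)$.

Put $\kappa=1/(1+2s^2)$ and $W=Z_2/s=1+\iota+\epsilon_1+\epsilon_2$. Given $X=0$, the variable $W$ has mean $\kappa(1+\iota)$ and variance $2\kappa$. Moreover,

$$Z_1=\tfrac12W+\tfrac12(1-\iota)+\tfrac12(\epsilon_1-\epsilon_2),$$

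and the last term is independent of $(W,X)$.

At a candidate $(u,s/\tau)$ with $\tau>0$, the complete-data negative log-likelihood is, up to terms free of $(u,\tau)$,

$$|Z_1-u|^2+|\tau W-Z_1-\iota u|^2-2\log\tau.$$

Half its conditional expectation is, up to a constant,

$$\kappa(1+\kappa)\big(\tau-\tfrac12\big)^2-\log\tau-\operatorname{Re}\big(\bar u\,V(\tau)\big),$$

where

$$V(\tau)=\mathbb E\big[(1+\iota)Z_1-\iota\tau W\mid X=0\big]=1+\kappa\tau-\iota\kappa(\tau-1).$$

For fixed $\tau$, the unique minimizer is $u=V/|V|$. It remains to minimize

$$H(\tau)=\kappa(1+\kappa)\big(\tau-\tfrac12\big)^2-\log\tau-|V(\tau)|.$$

Since $V$ is affine and $|V|\ge1$, we have $0\le|V|''\le|V'|^2/|V|\le2\kappa^2$. Thus $H''\ge2\kappa$ for all $\tau>0$, and $H''\le5$ for $\tau\ge1$. Also $H'(1)=\kappa^2-1<0$. So $H$ has a unique minimizer, and it satisfies

$$\frac{1-\kappa^2}5\le\tau-1\le\frac{1-\kappa^2}{2\kappa}.\tag{6.2}$$

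Iteration $i$ therefore divides $s^i$ by some $\tau_i>1$ and rotates $u^i$ clockwise through the angle

$$\beta_i=\arctan\frac{\kappa_i(\tau_i-1)}{1+\kappa_i\tau_i}>0.$$

The lower bound in (6.2) excludes a positive limit of $s^i$. Hence $s^i\to0$ and $\sum_i\log\tau_i=\infty$. Then $\kappa_i\to1$, and the upper bound gives $\tau_i\to1$. It follows that $\beta_i/\log\tau_i\to1/2$.

Thus $\beta_i\to0$ while $\sum_i\beta_i=\infty$. The points $u^i$ go around the circle infinitely often with steps tending to zero, so they accumulate everywhere on it. □

**Remark 6.2** The parameter set in (6.1) is a cylinder, which is not convex. If the argument of $u$ is used as a real parameter, the feasible set becomes a half-plane. The iterates, lifted by the rotations $\beta_i$, then drift to infinity although minimizers exist.

## 7 Summary

The convergence in norm of the Shepp–Vardi algorithm extends to the non-convex problem in which the shapes of the components are also estimated. Under (R1), (R2), (C1) and (C2), the fitted mixture and all surviving components converge, and every limit point is stationary (Theorems 4.1 and 4.2). With (C3), the vanishing components converge as well (Theorem 5.3). For Gaussian mixtures and data not contained in a hyperplane, ordinary and component-wise EM converge whenever the likelihood stays bounded (Theorem 5.4). Theorem 6.1 shows that no such statement holds for all EM algorithms.

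Two questions are left open. We prove nothing about the parameters when the likelihood tends to infinity. For kernels that violate (C3), such as multivariate Bernoulli distributions, we do not determine whether the shapes of vanishing components converge.
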